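# On the accuracy of hierarchical softmax models

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical softmax replaces a normalization over $K$ labels with a few small normalizations along a path in a tree. It is much faster than the flat softmax, and often less accurate. Considerable work has gone into closing this difference by learning the tree together with the input representation, but it has not been known whether the difference can always be closed.

We show that it cannot, and determine how large it can be. Consider trees that compute $t$ scores per label from $D$ features, where the tree, the features and the weights are all chosen optimally for the data. For $D=K^{o(1)}$, their worst-case excess log-loss over a flat softmax of polylogarithmic width is $\log(K/t)+o(\log K)$. When scores are bounded by $K^{o(1)}$, it is $\log(K/(tD))+o(\log K)$ throughout the range $tD\le K$. To leading order, perplexity therefore grows by the factor that computation shrinks. We also find the exact worst-case loss when the features are fixed.

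## 1 Introduction

Language models and large-scale classifiers usually end in a softmax layer, which turns a feature vector $\psi(x)\in\mathbb R^d$ into a distribution over $K$ labels:

$$p(y\mid x)=e^{w_y^\top\psi(x)+b_y-A(x)},\qquad A(x)=\log\sum_{y=1}^K e^{w_y^\top\psi(x)+b_y}. \tag{1}$$

Because of the log-normalizer $A(x)$, a single probability requires $K$ inner products.

The hierarchical softmax [13, 21] places the labels at the leaves of a tree and writes each probability as a product of branching probabilities. A balanced binary tree needs $O(\log K)$ inner products, and a two-level tree needs $O(\sqrt K)$. The resulting models are often found to have worse perplexity than flat ones [4, 5]. One explanation is that the tree was badly chosen, and there are several methods for learning it [6, 20], including jointly with the features [16]. Another is that no fast tree is good enough.

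Deciding between these explanations is difficult because a learned feature map is very powerful. It can depend on all of the label vectors $w_y$. It can compute $A(x)$, find the most probable labels, and encode their paths in the tree. A lower bound has to survive all of these strategies, for every tree.

This paper proves such a bound, together with a construction that matches it. We describe the tradeoff between speed and accuracy through:

- a tree that imitates any flat softmax with excess loss $\log(K/(tD))+O(1)$, by supplying log-normalizers as features (Section 3);
- a distribution on which every tree loses at least $\log(K/t)-O(\log D)$, whatever its features and weights (Section 4).

In particular, there are problems on which a flat softmax has perplexity $\operatorname{polylog}K$, while every tree of logarithmic cost and a given polylogarithmic width has perplexity at least $K/\operatorname{polylog}K$. Section 5 lists the questions that remain.

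## 2 Problem background

At a binary node whose children contain the label sets $S$ and $S'$, the log-odds prescribed by (1) are

$$A_S(x)-A_{S'}(x),\qquad\text{where}\quad A_S(x)=\log\sum_{y\in S}e^{w_y^\top\psi(x)+b_y}.$$

A hierarchical softmax must approximate about $K$ of these differences by affine functions of the same $D$ features. Our problem is to understand how well this can be done when the sets may be chosen freely.

As in work on the softmax bottleneck [24], we allow arbitrary feature maps and do not charge for computing them. Our lower bounds consequently apply to any network beneath the output layer and to any training procedure.

### Related work

The closest result we know of is due to Daniely, Sabato and Shalev-Shwartz [7], who study classification error with fixed features. They show that linear label trees are strictly less expressive than flat linear classifiers. They also show that trees with randomly assigned labels have error close to $1/2$ or more when $K$ is much larger than the dimension. We know of no earlier quantitative lower bound in which both the tree and the features are optimized.

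Whether logarithmic-time predictors can compete with linear-time ones is the motivating question of [6, 8]. Guarantees for trees are stated in terms of the quality of the node predictors [3, 6, 23], and leave open whether good node predictors exist. Pu, Lian and Chen [22] express the bias of the hierarchical softmax as a pointwise discrepancy from the flat softmax. Lower bounds for data-dependent hashing [1] concern a similar geometry, but restrict the description length of the hash functions. Our feature maps have no such restriction.

Several of our tools are borrowed. Self-normalized models, whose raw scores can be used as log-probabilities, were used by Devlin et al. [9] and analyzed by Andreas et al. [2]. Our upper bound combines this property with a stick-breaking parameterization [17]. The hard distribution is a hidden-direction construction of the kind used by Diakonikolas, Kane and Stewart [10], and we use their calculation of correlations through Hermite expansions. Putting a low-rank factorization in a good position before applying a spectral bound goes back to Forster [11]. The position we need is that of Lewis [18].

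## 3 Trees that imitate a flat softmax

Logarithms are natural unless marked otherwise, and $L=\log K$. We call (1) a *flat softmax of width $d$*, with *scores* $w_y^\top\psi(x)+b_y$. A node of a tree is identified with the set of labels below it.

**Definition 1 (Hierarchical softmax).** A *hierarchical softmax of width $D$* consists of:

- a rooted tree with one leaf per label, in which every internal node has at least two children;
- a measurable feature map $\phi:\mathcal X\to\mathbb R^D$;
- a score $s_c(x)=\theta_c^\top\phi(x)+b_c$ for every non-root node $c$.

It defines

$$q_c(x)=\frac{e^{s_c(x)}}{\sum_{c'}e^{s_{c'}(x)}},\qquad q(y\mid x)=\prod_{c\ni y}q_c(x),$$

where $c'$ ranges over the children of the parent of $c$, and the product is over non-root nodes.

**Definition 2 (Cost).** The cost $t(y)$ of a label is the total number of children of the internal nodes on its path. The *cost of the model* is $\frac1K\sum_y t(y)$.

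Thus $t(y)$ counts the scores needed to evaluate $q(y\mid x)$. The definitions cover binary trees, class-based models [13] and the adaptive softmax [14].

**Example.** Suppose that (1) is self-normalized, meaning that $A(x)=0$ for all $x$. Arrange the labels in a list, and at position $y<K$ stop with odds $p(y\mid x)$. The log-odds are affine in $\psi(x)$, so this is a hierarchical softmax on the same features. It satisfies

$$q(y\mid x)\ \ge\ \frac{p(y\mid x)}{\prod_{j\le y}\bigl(1+p(j\mid x)\bigr)}\ \ge\ \frac{p(y\mid x)}{e}. \tag{2}$$

Any flat softmax becomes self-normalized once $A(x)$ is appended to its features. A tree of width $d+1$ can therefore always come within one nat of it, although at a cost of order $K$. By self-normalizing several groups of labels separately, and cutting each group into short lists, we can trade accuracy for speed.

**Theorem 1.** *Let $p$ be a flat softmax of width $d\ge1$, and let $D\ge 2d$ and $t\ge4(\log_2K+2)$. There is a binary hierarchical softmax $q$ of width at most $D$, with $t(y)\le t$ for every label, such that*

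$$q(y\mid x)\ \ge\ \frac{p(y\mid x)}{e\,\lceil 32K/(tD)\rceil}\qquad\text{for all }x,y.$$

*If the scores of $p$ are bounded in absolute value by $\Lambda_0$, those of $q$ are bounded by $2\Lambda_0+L$.*

(The proof is in Appendix A.)

This construction looks wasteful. It groups the labels arbitrarily, and the middle of the tree ignores the input. We show next that in the worst case little more can be achieved.

## 4 Speed and model accuracy

For a distribution over pairs $(X,Y)$, write $\ell(q)=\mathbb E[-\log q(Y\mid X)]$. The perplexity of $q$ is $e^{\ell(q)}$.

**Definition 3 (Worst-case gap).** Given $K,d,t,D$, let

$$\Gamma=\sup\Bigl[\inf_q\ell(q)-\inf_p\ell(p)\Bigr].$$

The supremum is over data distributions, $q$ ranges over hierarchical softmaxes of width $D$ and cost at most $t$, and $p$ ranges over flat softmaxes of width $d$.

Uniform labels independent of the input show that $\Gamma\ge0$. Our main result gives a single distribution that is hard for trees of every cost.

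**Theorem 2.** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$. Let $\alpha\ge14$, $d\ge L^{2\alpha+6}$, $D\ge1$ and $\Lambda\in[1,\infty]$. Put $W=D\min(D,\Lambda)$, and suppose that $WL^{17}\le K$. Then there is a distribution on $\mathbb R^d\times[K]$, with uniform labels, such that:*

1. *some flat softmax of width $d$, with scores bounded by $5L$, has*
$$\ell(p)\le\log W+18\log L;$$
2. *for every $t$, every hierarchical softmax of width $D$ and cost at most $t$, with scores bounded by $\Lambda$, has*
$$\ell(q)\ge\log\frac Kt-\frac3\alpha\log W-17\log L .$$

(The proof is in Appendix B.)

Taking $\Lambda=\infty$ removes all restrictions on the weights.

In the hard distribution, each label has a direction $u_y$, and these directions are nearly orthogonal. The input is Gaussian except for a large component along $u_Y$. Its size is chosen so that about $W\operatorname{polylog}K$ other labels have an equally large component by chance. A flat softmax finds all of these candidates, but there are too many for the features to name.

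The proof bounds the log-normalizer at each large node of the tree by a linear function of the scores. What the large nodes contribute to the likelihood is then at most the correlation between the data and a matrix of rank $D+1$. We split this correlation by Hermite degree. The low-degree part is small because a large node averages many nearly orthogonal labels. The high-degree part is small because the rank is low. Only the small subtrees hanging from a path remain, and a model of cost $t$ can inspect about $t$ of them.

Combining the two theorems gives the tradeoff. Write $\log^+=\max(\log,0)$.

**Corollary 3.** *Let $K\ge K_0$, $d\ge L^{34}$, $D\ge2d$ and $t\ge4(\log_2K+2)$. Then*

$$\log\frac{K}{tD^4}\ \le\ \Gamma\ \le\ \log^+\frac{K}{tD}+O(1).$$

*In particular, $\Gamma=\log^+(K/t)+o(\log K)$ whenever $D=K^{o(1)}$.*

*If $\log d/\log L\to\infty$, the exponent $4$ may be replaced by $2+o(1)$. If in addition flat scores are required to be bounded by $5L$, and tree scores by some $\Lambda$ with $11L\le\Lambda\le K^{o(1)}$, then for every $D\ge 2d$ the gap is*

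$$\log^+\frac{K}{tD}+o(\log K).$$

For example, at subpolynomial width a tree of logarithmic cost can lose $(1-o(1))\log K$ nats. A two-level model with $\sqrt K$ equal classes can lose $(\frac12-o(1))\log K$, however the classes are chosen.

The distribution in Theorem 2 contains a little label noise, so the flat model is not exactly correct for it. The separation persists when the flat model is correct.

**Proposition 4.** *Fix $c>0$ and $\alpha\ge14$, and suppose that $W\le K^{1-c}$. For large $K$, there is a distribution satisfying part 2 of Theorem 2 whose conditional law $p(y\mid x)$ is a flat softmax of width $L^{O(\alpha)}$, with $\ell(p)\le\log W+O(L^{2/3})$.*

(The proof is in Appendix C.)

We finally ask what happens when the features cannot be changed. By (2), one additional feature is enough for a binary tree of unlimited depth to lose at most one nat. Without that feature, depth may be of no use.

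**Proposition 5.** *Let $K\ge2$ and $d\ge4$, and require $\phi(x)=\psi(x)=x\in\mathbb R^d$. Then*

$$\sup\,\inf_q\ \mathbb E\,\mathrm{KL}\bigl(p(\cdot\mid X)\,\|\,q(\cdot\mid X)\bigr)=\log K-\frac{2\lfloor K/2\rfloor}{K}\log2 .$$

*The supremum is over flat softmaxes $p$ and input distributions, and the infimum is over binary hierarchical softmaxes of any shape.*

(The proof is in Appendix D.)

In the extremal examples, the only nodes that can use the input are those that separate two leaves.

## 5 Conclusions

We have shown that the loss of accuracy in a hierarchical softmax cannot in general be removed by learning a better tree or better features. For models of subpolynomial width, and for wider models with bounded scores, we have found the worst-case tradeoff to leading order. It is attained by an arbitrary grouping of the labels into self-normalized lists. Our results are asymptotic and concern worst-case distributions. They leave the following questions open:

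1. **Do unbounded scores help wide trees?** When $D$ is a power of $K$ and scores are unrestricted, we place the exponent of $D$ between $1$ and $2$ but do not determine it.

2. **How narrow can the hard flat model be?** We have not optimized the power of $\log K$ in Theorem 2. We do not know the tradeoff for flat models of constant width when the tree may learn its features.

3. **Does repeating labels help?** Some trees give each label several leaves [20]. Their probabilities are sums over paths, and our linearization does not apply to such sums.

## A The upper bound

**Proof of Theorem 1 (self-normalized lists imitate a flat softmax).** Put

$$N=\min\Bigl(K,\Bigl\lfloor\frac{D-d+1}2\Bigr\rfloor\Bigr),\qquad n=\lfloor t/4\rfloor,\qquad B=\Bigl\lceil\frac K{Nn}\Bigr\rceil .$$

We have $n\ge t/8$, and either $N=K$ or $N\ge D/4$. Hence $B\le\lceil32K/(tD)\rceil$.

Split the labels into $N$ nonempty groups of size at most $\lceil K/N\rceil$. Split each group into at most $B$ blocks of size at most $n$. The tree has three stages.

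1. A balanced binary tree selects a group. The exact log-odds at each of its $N-1$ internal nodes is a feature, so a group $G$ is selected with probability $p(G\mid x)$.
2. A balanced binary tree with constant scores selects a block of $G$ uniformly.
3. The block is arranged as a list. At each label $y$ except the last, the list stops with odds $p(y\mid G,x)$. The log-odds are $w_y^\top\psi(x)+b_y-A_G(x)$, so this stage needs the features $\psi$ and the $N$ functions $A_G$.

The width is at most $d+2N-1\le D$. The calculation in (2) gives

$$q(y\mid x)\ge p(G\mid x)\cdot\frac1B\cdot\frac{p(y\mid G,x)}e=\frac{p(y\mid x)}{eB}.$$

Since $NB\le2K$, the depth is at most

$$\lceil\log_2N\rceil+\lceil\log_2B\rceil+n-1\le n+\log_2K+2\le t/2 .$$

Every label therefore has cost at most $t$. If the flat scores are bounded by $\Lambda_0$, all log-odds used above are bounded by $2\Lambda_0+L$. We take these as the score of one child and give the other child score zero. ∎

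## B The lower bound

Throughout, $K$ exceeds a sufficiently large absolute constant. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and $\gamma_1$ the one on $\mathbb R$. Function norms are taken with respect to these measures, and $|\cdot|$ denotes the Euclidean norm of a vector. Let $P_0$ be the product of $\gamma$ and the uniform distribution on labels. For a node $c$, put $\mu_c=|c|/K$.

We use three published facts.

- **Hermite expansions [15].** The normalized Hermite polynomials $H_j$ form an orthonormal basis of $L^2(\gamma_1)$. They satisfy $H_j(z)=\mathbb E(z+iZ)^j/\sqrt{j!}$ for $Z\sim\gamma_1$. For unit vectors $u,u'$, we have $\mathbb E_\gamma[H_j(u^\top x)H_k(u'^\top x)]=\mathbf 1\{j=k\}(u^\top u')^j$.
- **Hypercontractivity [15].** A polynomial $f$ of degree at most $j$ satisfies $\|f\|_r\le(r-1)^{j/2}\|f\|_2$ for $r\ge2$.
- **Lewis bases [18].** Every $n$-dimensional subspace of $L^1(\gamma)$ has a basis $\xi=(\xi_1,\dots,\xi_n)$ with $\mathbb E_\gamma[\xi\xi^\top/|\xi|]=I_n$, where the integrand is zero when $\xi=0$.

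For a Lewis basis, taking the trace gives the first identity below. The second statement follows from $|\eta|^2=\mathbb E_\gamma[(\eta^\top\xi)^2/|\xi|]\le|\eta|\,\|\eta^\top\xi\|_1$:

$$\mathbb E_\gamma|\xi|=n,\qquad|\eta|\le\|\eta^\top\xi\|_1\quad\text{for all }\eta\in\mathbb R^n. \tag{3}$$

### B.1 Linearizing the normalizers

**Lemma 6.** *Let $q$ be a hierarchical softmax with features $\phi$, cost at most $t$ and scores bounded by $\Lambda\le\infty$. Suppose that $\mathbb E_{P_0}[-\log q]\le L^5$, and let $2\le m\le K$. Then there are a set $\mathcal T$ of non-root nodes of size at least $m$, numbers $\lambda_y\in[-L,0]$, and functions $F_c\in\operatorname{span}(1,\phi_1,\dots,\phi_D)$ for $c\in\mathcal T$, such that:*

*(a) $\log q(y\mid x)\le\lambda_y+F(x,y)$, where $F(x,y)=\sum_{c\in\mathcal T,\,c\ni y}F_c(x)$;*

*(b) for each node $v$, the sum of $\mu_cF_c$ over the children of $v$ in $\mathcal T$ is zero;*

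*(c) $\sum_{c\in\mathcal T}\mu_c\|F_c\|_1\le4L^5$, and each $F_c$ satisfies $\|F_c\|_1\le4L^6$ and $|F_c|\le2\Lambda+L$;*

*(d) $\frac1K\sum_y\lambda_y\le\log(mt/K)+3$.*

**Proof.** Put $f_c=s_c-\log|c|$. For a nonempty set $\mathcal S$ of siblings and $c\in\mathcal S$, define

$$\pi_c^{\mathcal S}=\frac{|c|}{\sum_{c'\in\mathcal S}|c'|},\qquad f_c^{\mathcal S}=f_c-\sum_{c'\in\mathcal S}\pi^{\mathcal S}_{c'}f_{c'} .$$

Dropping the siblings outside $\mathcal S$ from the normalizer, and then applying Jensen's inequality, gives

$$\log q_c\ \le\ \log\pi_c^{\mathcal S}+f_c-\log\sum_{c'\in\mathcal S}\pi_{c'}^{\mathcal S}e^{f_{c'}}\ \le\ \log\pi_c^{\mathcal S}+f_c^{\mathcal S}. \tag{4}$$

First take $\mathcal S$ to be all children of the parent of $c$, and call the resulting function $f_c^0$. By (4), $f_c^0\ge\log q_c$. Also $\sum_c\mu_cf_c^0=0$, so the positive and negative parts of this sum are equal. Hence

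$$\sum_c\mu_c|f_c^0(x)|\le-2\sum_c\mu_c\log q_c(x)=-\frac2K\sum_y\log q(y\mid x).$$

Integrating gives $\sum_c\mu_c\|f_c^0\|_1\le2L^5$.

Call a node *wild* if $\|f_c^0\|_1>2L^6$, and call a label *tame* if no node on its path is wild. By the preceding bound, the fraction $\beta$ of tame labels is at least $1-1/L$.

Let $\mathcal T$ consist of the non-root nodes of size at least $m$ that are not wild and have no wild ancestor. Together with the root, these form a subtree. For $c\in\mathcal T$, let $\mathcal S$ be the set of children of its parent that belong to $\mathcal T$, and define

$$F_c=f_c^{\mathcal S},\qquad\pi_c=\pi_c^{\mathcal S},\qquad\lambda_y=\sum_{c\in\mathcal T,\,c\ni y}\log\pi_c .$$

Each $\pi_c$ lies between $|c|/|\mathrm{parent}(c)|$ and $1$, so $\lambda_y\in[-L,0]$ by telescoping.

Part (a) follows from (4) on $\mathcal T$ and from $q_c\le1$ elsewhere. Part (b) holds by construction. For (c), note that $F_c=f_c^0-\sum_{c'\in\mathcal S}\pi_{c'}f_{c'}^0$. The triangle inequality gives both $L^1$ bounds. The uniform bound follows from $|f_c-f_{c'}|\le2\Lambda+L$.

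For (d), consider a random walk that starts at the root, moves to a child $c\in\mathcal T$ with probability $\pi_c$, and stops when there is no such child. Let $v(y)$ be the last node on the path to $y$ that is the root or belongs to $\mathcal T$. The walk visits $v(y)$ with probability $e^{\lambda_y}$. Since $m\ge2$, this node is internal. If $y$ is tame, the child of $v(y)$ containing $y$ has fewer than $m$ labels.

For a given walk, list all children of the visited nodes, in order of the depth of their parents. Every label below the $i$th child in this list has cost at least $i$. The sum of $e^{-t(y)/t}$ over tame labels for which $v(y)$ is visited is therefore at most $m\sum_{i\ge1}e^{-i/t}\le mt$. Taking expectations over the walk,

$$\sum_{y\text{ tame}}e^{\lambda_y-t(y)/t}\le mt .$$

Apply Jensen's inequality over the $\beta K$ tame labels, and use $\lambda_y\le0$ for the others. This gives

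$$\frac1K\sum_y\lambda_y\ \le\ \frac1K\sum_y\frac{t(y)}t+\beta\log\frac{mt}{\beta K}\ \le\ 1+\log(mt)-(L-1)+1,$$

which is (d). ∎

### B.2 Hidden directions

Set

$$S=WL^{16},\qquad\rho=L^{-\alpha-2},\qquad J=\Bigl\lfloor\frac{\log S}{\alpha\log L}\Bigr\rfloor,\qquad m=\lceil L^{3J+13}\rceil .$$

Fix unit vectors $u_1,\dots,u_K\in\mathbb R^d$ with $|u_y^\top u_{y'}|\le\rho$ for $y\ne y'$. These exist: by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $K^2e^{-d\rho^2/2}\le K^2e^{-L^2/2}<1$. Let

$$\mathcal G=\bigl\{x:\max_y|u_y^\top x|\le3\sqrt L\bigr\},\qquad\text{so that}\quad\gamma(\mathcal G^c)\le2K^{-7/2}.$$

Call $g$ *admissible* if it is a probability density with respect to $\gamma_1$, vanishes outside $[-2\sqrt L,2\sqrt L]$, and is bounded by $K/S$. For such a $g$, let $Q$ be the distribution with density $g(u_y^\top x)$ with respect to $P_0$. Its label marginal is uniform.

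Expand $g=\sum_j\hat g_jH_j$, where $\hat g_0=1$, and write

$$g(u_y^\top x)=1+h_y(x)+r_y(x).$$

Here $h_y$ contains degrees $1,\dots,J$, and $r_y$ contains the higher degrees. For a set $c$ of labels, put $h_c=|c|^{-1}\sum_{y\in c}h_y$.

**Lemma 7.** *For admissible $g$:*

*(a) every set $c$ of at least $m$ labels satisfies $\|h_c\|_L\le L^{-6}$;*

*(b) all vectors $\Theta_1,\dots,\Theta_K$ in a Euclidean space satisfy*

$$\mathbb E_\gamma\Bigl|\frac1K\sum_yr_y\Theta_y\Bigr|^2\le\frac3S\cdot\frac1K\sum_y|\Theta_y|^2 .$$

**Proof.** For $j\ge1$, the bounds $\|Z\|_j\le\sqrt j$ and $j!\ge(j/e)^j$ give

$$|H_j(z)|\le\frac{(|z|+\sqrt j)^j}{\sqrt{j!}}\le\bigl(\sqrt e\,(1+|z|)\bigr)^j .$$

This is at most $L^j$ on the support of $g$, so $|\hat g_j|\le L^j$.

The degree-$j$ part of $h_c$ has squared $L^2$ norm

$$\frac{\hat g_j^2}{|c|^2}\sum_{y,y'\in c}(u_y^\top u_{y'})^j\le L^{2j}\bigl(m^{-1}+\rho^j\bigr).$$

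By hypercontractivity,

$$\|h_c\|_L\le\sum_{j=1}^JL^{3j/2}\bigl(m^{-1/2}+\rho^{j/2}\bigr)\le2L^{-13/2}+2L^{(1-\alpha)/2}\le L^{-6}.$$

For (b), consider the Gram matrix of the functions $r_y$. Its diagonal entries are at most $\|g\|_2^2\le K/S$. Its off-diagonal entries have absolute value at most

$$\sum_{j>J}L^{2j}\rho^j\le2L^{-\alpha(J+1)}\le2/S.$$

Its operator norm is thus at most $3K/S$. Applying this to each coordinate of the vectors $\Theta_y$ proves (b). ∎

### B.3 The loss of an arbitrary tree

**Lemma 8.** *Let $g$ be admissible. Suppose the data distribution has a density $\nu$ with respect to $P_0$ such that*

$$\nu\ge L^{-4}\ \text{ everywhere},\qquad\nu(x,y)\ge(1-1/L)\,g(u_y^\top x)\ \text{ for }x\in\mathcal G. \tag{5}$$

*Then part 2 of Theorem 2 holds for this distribution.*

**Proof.** The choices of $J$ and $m$, together with $\alpha\ge14$, give

$$\log m+8\le\frac3\alpha\log W+17\log L.$$

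It is therefore enough to show that $\ell(q)\ge\log(K/(mt))-8$. We may assume that $m\le K$ and $\ell(q)\le L$, since otherwise this is immediate. The first condition in (5) then gives $\mathbb E_{P_0}[-\log q]\le L^5$, so Lemma 6 applies.

*Discarding a few inputs.* Let $\xi$ be a Lewis basis of the span of the $F_c$, which has dimension at most $D+1$. Let $\mathcal A$ be the set of $x\in\mathcal G$ such that

$$|\xi(x)|\le(D+1)L^2\qquad\text{and}\qquad|h_c(x)|\le e^3L^{-6}\ \text{ for all }c\in\mathcal T .$$

By (3) and Markov's inequality, the first condition fails with $\gamma$-probability at most $L^{-2}$. By Lemma 7(a), the second fails for a given $c$ with probability at most $e^{-3L}=K^{-3}$. There are fewer than $2K$ nodes, so $\gamma(\mathcal A^c)\le2L^{-2}$.

The input marginal of $Q$ has density $1+h_{[K]}+\frac1K\sum_yr_y$. Its $L^2$ norm is at most $2$ by Lemma 7. The Cauchy–Schwarz inequality now gives

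$$Q(X\notin\mathcal A)\le3/L. \tag{6}$$

*Splitting by degree.* Lemma 6(b) implies that $\frac1K\sum_yF(x,y)=\sum_c\mu_cF_c(x)=0$ for every $x$. Consequently

$$\mathbb E_Q[F\mathbf 1_{\mathcal A}]=\sum_{c\in\mathcal T}\mu_c\,\mathbb E_\gamma[h_cF_c\mathbf 1_{\mathcal A}]+\frac1K\sum_y\mathbb E_\gamma[r_yF(\cdot,y)\mathbf 1_{\mathcal A}]. \tag{7}$$

By Lemma 6(c), the first sum is at most $e^3L^{-6}\cdot4L^5\le\frac12$.

For the second sum, take any basis $\zeta$ of the span of the $F_c$. Write $F_c=\eta_c^\top\zeta$ and $\Theta_y=\sum_{c\in\mathcal T,\,c\ni y}\eta_c$, so that $F(x,y)=\Theta_y^\top\zeta(x)$. Siblings share their strict ancestors, and their vectors $\mu_c\eta_c$ sum to zero. The cross terms therefore cancel in

$$\frac1K\sum_y|\Theta_y|^2=\sum_{c\in\mathcal T}\mu_c|\eta_c|^2 .$$

By Cauchy–Schwarz and Lemma 7(b), the square of the second sum in (7) is at most

$$\frac3S\cdot\sum_c\mu_c|\eta_c|^2\cdot\mathbb E_\gamma\bigl[|\zeta|^2\mathbf 1_{\mathcal A}\bigr]. \tag{8}$$

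There are two cases.

- If $\Lambda\ge D$, then $S=D^2L^{16}$, and we take $\zeta=\xi$. By (3) and Lemma 6(c), the middle factor in (8) is at most $4L^6\cdot4L^5$. The last factor is at most $4D^2L^4$. So (8) is at most $192/L$.
- If $\Lambda<D$, then $S=D\Lambda L^{16}$, and we take $\zeta$ orthonormal in $L^2(\gamma)$. The middle factor is $\sum_c\mu_c\|F_c\|_2^2\le(2\Lambda+L)\cdot4L^5\le8\Lambda L^6$. The last factor is at most $2D$. So (8) is at most $48L^{-10}$.

In both cases the second sum is at most $\frac12$, and hence $\mathbb E_Q[F\mathbf 1_{\mathcal A}]\le1$.

*Conclusion.* Use Lemma 6(a) and (d), the bound $0\le-\lambda_y\le L$, and (6):

$$\mathbb E_Q\bigl[(-\log q)\mathbf 1_{\mathcal A}\bigr]\ \ge\ -\frac1K\sum_y\lambda_y-3-1\ \ge\ \log\frac K{mt}-7 .$$

Since $-\log q\ge0$, the second condition in (5) shows that $\ell(q)$ is at least $1-1/L$ times the left side. The right side is at most $L$, so $\ell(q)\ge\log(K/(mt))-8$. ∎

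### B.4 The hard distribution

**Proof of Theorem 2 (one distribution is hard for all trees).** Define $T\in[0,\sqrt{2L}]$ by $e^{T^2/2}=K/(SL)$, and let

$$g=\frac{\mathbf 1_{[T,T+1]}}{\gamma_1([T,T+1])}.$$

Integrating the Gaussian density over $[T,\,T+1/(T+1)]$ shows that

$$\gamma_1([T,T+1])\ge\frac{e^{-T^2/2-3/2}}{\sqrt{2\pi}\,(T+1)}\ge\frac{e^{-T^2/2}}L .$$

Thus $g$ is admissible. Take the data distribution to be $(1-1/L)Q+(1/L)P_0$. It has uniform labels and satisfies (5), so Lemma 8 proves part 2.

For part 1, first consider $p(y\mid x)\propto e^{Tu_y^\top x}$. Under $Q$, condition on $Y=y$ and $u_y^\top X=z\in[T,T+1]$. For $y'\ne y$, the variable $u_{y'}^\top X$ is Gaussian, with mean at most $\rho z$ and variance at most $1$. Therefore $\mathbb E\,e^{Tu_{y'}^\top X}\le2e^{T^2/2}$. By Jensen's inequality,

$$\mathbb E_Q[-\log p]\le\log\bigl(1+2Ke^{T^2/2}e^{-T^2}\bigr)=\log(1+2SL).$$

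Under $P_0$, Jensen's inequality gives $\mathbb E_{P_0}[-\log p]\le L+T^2/2\le2L$. Hence $\ell(p)\le\log(1+2SL)+2$.

Finally, replace the features $x$ by $x\mathbf 1_{\mathcal G}(x)$. The scores are now bounded by $3T\sqrt L\le5L$. The data density is at most $K$, so the loss increases by at most $LK\gamma(\mathcal G^c)\le1$. Since $SL=WL^{17}$, part 1 follows. ∎

**Proof of Corollary 3 (the tradeoff).** The upper bounds follow from Theorem 1, applied to each flat model. When $WL^{17}\le K$, Theorem 2 gives a gap of at least

$$\log\frac Kt-\Bigl(1+\frac3\alpha\Bigr)\log W-35\log L. \tag{9}$$

When $WL^{17}>K$, expression (9) is negative, so it is still a lower bound.

With $\alpha=14$, $W=D^2$ and $\log L\le\frac1{34}\log D$, expression (9) is at least $\log(K/(tD^4))$. If $\log d/\log L\to\infty$, we may let $\alpha\to\infty$, and also $\log L=o(\log D)$. This gives the exponent $2+o(1)$. With bounded scores, $\log W\le\log D+o(L)$. This proves the last lower bound when $tD\le K$, and otherwise it follows from nonnegativity of the gap. ∎

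## C A correctly specified flat model

**Proof of Proposition 4 (the truth may be a flat softmax).** Use the notation of Appendix B with $d=\lceil L^{2\alpha+6}\rceil$. Implied constants may depend on the fixed constant $c$ of the proposition. Define $T>0$ by $T^2/2=\log(K/S)-L^{2/3}$, so that $T^2=\Theta(L)$ and $T\le\sqrt{2L}$. Let

$$R(z)=\frac{z^2}2-\frac{z^2(z-T)^2}{50L}+\frac{3z^2\log L}{T^2}.$$

For $|z|\le3\sqrt L$ we have $(z-T)^2\le20L$, and hence $R(z)\ge0$. Define

$$\nu(x,y)=\frac1{Z}\exp\bigl(R(u_y^\top x)\,\mathbf 1_{\mathcal G}(x)\bigr),$$

where $Z$ makes $\nu$ a density with respect to $P_0$. The conditional law of $Y$ is a flat softmax. Its features are the monomials of degree at most four, multiplied by $\mathbf 1_{\mathcal G}$, and there are at most $(d+1)^4$ of them.

Put $I=\{z:|z-T|\le L^{1/7}\}$. We estimate $\int e^R\,d\gamma_1$ over three parts of $[-3\sqrt L,3\sqrt L]$.

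- On $I$, we have $R(z)-z^2/2=3\log L+o(1)-\Theta(1)(z-T)^2$. The integral is $Z_I=\Theta(L^3)$.
- On $|z|\le L^{1/7}$, we have $R(z)-z^2/2=o(1)-\Theta(1)z^2$. The integral is $O(1)$.
- Elsewhere $|z|\,|z-T|\ge L^{1/7}T/2$, so $R(z)-z^2/2\le-\Omega(L^{2/7})+O(\log L)$. The integral is $o(1)$.

It follows that $Z\le Z_I+O(1)$.

Let $g=e^R\mathbf 1_I/Z_I$. It is admissible, because $I\subseteq[0,2\sqrt L]$ and

$$\|g\|_\infty=O\bigl(e^{(T+L^{1/7})^2/2}\bigr)\le\frac KS\,e^{-L^{2/3}+O(L^{9/14})}\le\frac KS .$$

Moreover $\nu\ge1/Z\ge L^{-4}$ and $Z_I/Z\ge1-1/L$. So (5) holds, and Lemma 8 applies.

It remains to bound $\ell(p)=H(Y\mid X)$. Let $N(x)$ be the number of labels with $u_y^\top x\in I$. Under $Q$, the true label is one of them. Given $Y$ and $u_Y^\top X$, every other projection is Gaussian with mean at most $1$ and variance at most $1$. Thus

$$\mathbb E_QN\le1+Ke^{-(T-L^{1/7}-1)^2/2}\le Se^{O(L^{2/3})}.$$

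By (5) and the bound $Q(X\notin\mathcal G)\le K\gamma(\mathcal G^c)$, the data distribution is within $2/L$ of $Q$ in total variation. Conditioning on whether $u_Y^\top X\in I$ gives

$$H(Y\mid X)\le\log2+\mathbb E\log\max(N,1)+L\cdot\frac2L\le\log\mathbb E_QN+O(1).$$

This is at most $\log W+O(L^{2/3})$. ∎

## D Fixed features

**Proof of Proposition 5 (only pairs of leaves can use the input).** Denote the claimed value by $V$.

*Upper bound.* Partition the labels into $\lfloor K/2\rfloor$ pairs and at most one singleton. Use constant scores to select a part with its marginal probability. Within a pair, the true log-odds are affine in $x$, and we use them exactly. The expected divergence is then the mutual information between $X$ and the part containing $Y$, which is at most the entropy of that part.

This entropy is concave in the label marginal. Its average over all relabelings of the partition is therefore at most its value for uniform labels, which is $V$. Some partition does at least as well as the average.

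*Lower bound.* It suffices to treat $d=4$. We use the neighborliness of the moment curve [12], together with the sensitivity of convex losses to a few distant points (compare [19]).

Let $w_y=(y,y^2,y^3,y^4)$, and let $C_y$ be the open cone on which $w_y^\top x$ is the unique largest score. For $i\ne j$, let $x_{ij}$ be the vector of nonconstant coefficients of the polynomial $-(s-i)^2(s-j)^2$. At $x_{ij}$, labels $i$ and $j$ tie and strictly beat all others. The closures of $C_i$ and $C_j$ therefore share a relatively open subset of $(w_i-w_j)^\perp$. It follows that if $\theta^\top x$ is nonnegative on $C_i$ and nonpositive on $C_j$, then $\theta$ is a multiple of $w_i-w_j$.

Now let $A,B$ be disjoint nonempty label sets with $|A|+|B|\ge3$. Put $\sigma_y=1$ on $A$ and $\sigma_y=-1$ on $B$. No three of the $w_y$ are collinear, so every $\theta\ne0$ has $\sigma_y\theta^\top u<0$ for some $y\in A\cup B$ and $u\in C_y$. By compactness of the unit sphere, there are finite nonempty sets $U_y\subset C_y$ and a constant $\kappa>0$ such that, for all such $A,B$ and all $\theta$,

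$$\sigma_y\theta^\top u\le-\kappa|\theta|\quad\text{for some }y\in A\cup B,\ u\in U_y. \tag{10}$$

Let $r$ be the largest norm of a point in these sets.

Fix $\varepsilon\in(0,1)$ and a large number $M$. Draw a uniform label $Y_0$ and a uniform point $U\in U_{Y_0}$. Set $X=U$ with probability $1-\varepsilon$, and $X=MU$ otherwise.

Consider a binary tree with $\mathbb E[-\log q(Y_0\mid X)]\le L$. Take a node with children $A,B$, where $|A|+|B|\ge3$, and write its log-odds as $\theta^\top x+b$. The probabilities of the atoms of $X$ are bounded below independently of $M$. So there is a constant $C$, independent of $M$ and the tree, such that $\sigma_y(\theta^\top x+b)\ge-C$ at every atom whose label $y$ lies in $A\cup B$.

The unscaled atoms on the two sides give $|b|\le C+r|\theta|$. The scaled atom supplied by (10) then gives

$$|\theta|\le\frac{2C}{\kappa M-r}.$$

The logistic loss is $1$-Lipschitz. On the unscaled atoms, this node therefore contributes at least

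$$(1-\varepsilon)\Bigl[\frac{|A|+|B|}K\,h\Bigl(\frac{|A|}{|A|+|B|}\Bigr)-r|\theta|\Bigr],$$

where $h$ is the binary entropy.

The entropy terms sum to $L$ over all internal nodes. At most $\lfloor K/2\rfloor$ nodes have exactly two labels, and each accounts for $(2/K)\log2$. For $M$ large enough, every binary tree thus satisfies

$$\mathbb E[-\log q(Y_0\mid X)]\ge(1-\varepsilon)(V-\varepsilon).$$

This also holds for the trees excluded earlier, whose loss exceeds $L$.

Finally, take $p(y\mid x)\propto e^{\tau w_y^\top x}$. For large $\tau$, at every atom this gives probability at least $1-\varepsilon$ to $Y_0$ and has entropy at most $\varepsilon$. Every binary tree then has expected divergence at least $(1-\varepsilon)^2(V-\varepsilon)-\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎
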